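\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times,microtype}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\w}{\mathring{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\two}[1]{\|#1\|_{\mathbf{2}}}
\newcommand{\trace}{\text{tr}}
\newcommand{\argmin}{\mathop{\text{argmin}}}
\newcommand{\Obf}{\mathsf{Obf}}
\newcommand{\Sim}{\mathsf{Sim}}

\title{The Price of Efficient Online Learning with Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a norm on $\R^d$, we ask how close an efficient algorithm can come to the minimax regret $V_T$ of online linear optimization on its unit ball. We show that the best possible factor is $d^{1/3\pm o(1)}$. For every $\varepsilon>0$ there are norms for which gradient descent with a suitable fixed preconditioner has regret $O_\varepsilon(\sqrt T)$, yet every learner that makes polynomially many calls to evaluation, projection and optimization oracles has regret $\Omega(d^{1/3-\varepsilon}\sqrt T)$. Guaranteeing regret $O(V_T)$ requires $e^{\Omega(d)}$ calls, so optimal regularizers cannot be computed efficiently. Under the learning with errors assumption, the $d^{1/3-\varepsilon}$ lower bound persists when the learner is handed a polynomial-time program for the norm. In the other direction, a polynomial-time full-matrix algorithm has regret $O(d^{1/3}V_T)$ in every norm. Our construction also shows that the oracle complexity of offline convex optimization cannot always be attained efficiently.
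\end{abstract}

\section{Introduction}

This paper determines how well an efficient online learning algorithm can adapt to the geometry of its problem. We fix a norm $\|\cdot\|$ on $\R^d$ with unit ball $W$ and dual norm $\|\cdot\|_\star$. In each of $T$ rounds the learner outputs $w_t\in W$ and then sees a gradient $g_t$ with $\|g_t\|_\star\le1$. Its \emph{regret} is
\begin{align*}
R_T=\max_{\w\in W}\sum_{t=1}^T\ip{g_t}{w_t-\w}.
\end{align*}
Online learning with convex Lipschitz losses reduces to this linear game \citep{zinkevich}. We write $V_T$ for the minimax regret, which is the best guarantee available with unlimited computation.

To obtain low regret one needs a regularizer that suits the geometry. Adaptive methods build one from the gradients \citep{duchi,mcmahan}. \citet{cutkosky} gave a general scheme that accepts any convex domain and any increasing sequence of strongly convex norms, which may be chosen during the game. One choice of norms gives the full-matrix bound $\tilde O\big(\sqrt{d\sum_t\ip{g_t}{\w}^2}\big)$, and so $\tilde O(\sqrt{dT})$ on every domain. However, $V_T$ can be as small as $\sqrt T$, and the scheme does not say how to find better norms. A nearly optimal regularizer always exists \citep{srebro}, and \citet{gatmiry} compute one from oracle access in time exponential in $d$. This leaves a basic question: can an efficient learner find the right geometry, and if not, how close can it get?

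Our primary result is a lower bound. It holds for norms that are within a constant factor of a Euclidean norm in an unknown basis, so that preconditioned gradient descent would have regret $O(\sqrt T)$. For every $\varepsilon>0$, a learner that makes $Q$ calls to a very generous oracle for such a norm can be forced to suffer
\begin{align}
\E[R_T]\ge\Omega\left(\left(\frac{d}{\log Q}\right)^{1/3-\varepsilon}\sqrt T\right).\label{eqn:lower}
\end{align}
This covers every rule for choosing regularizers or varying norms, and also learners that use neither. In particular, exponential cost is necessary for computing optimal regularizers.

One might hope to escape an oracle lower bound by inspecting the description of the norm. Our second result rules this out. Under the learning with errors (LWE) assumption, we construct norms that a public polynomial-time program evaluates on every input, for which $V_T=O(\sqrt T)$, and for which every polynomial-time learner suffers
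\begin{align}
\E[R_T]\ge d^{1/3-\varepsilon}\sqrt T.\label{eqn:explicit}
\end{align}
Next, we show that $1/3$ is the right exponent in both models. A full-matrix variant of Follow-the-Perturbed-Leader runs in polynomial time and guarantees, in every norm,
\begin{align}
\E[R_T]\le 20\,d^{1/3}\,V_T.\label{eqn:upper}
\end{align}
Finally, we turn to offline minimization of a Lipschitz convex function to accuracy $\varepsilon$. For every $k$ we give norms in which $O(k^2/\varepsilon^2)$ subgradient evaluations suffice, while efficient methods need more than $\varepsilon^{-k}$.

Earlier hardness results do not answer our question. \citet{gatmiry}, building on \citet{bhattiprolu}, show that it is hard to \emph{check} whether a regularizer is strongly convex. This does not exclude an efficient learner with optimal regret. \citet{hazankoren} and \citet{attias} prove lower bounds for learning large classes of experts with an optimization oracle, and \citet{blum} separates online from statistical classification using cryptography. Our problem is linear and the learner has time polynomial in the dimension. In this regime an optimization oracle is known to give $\mathrm{poly}(d)\sqrt T$ regret \citep{kalai}, and the issue is the size of the polynomial.

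Section \ref{sec:prelim} fixes the model and states the results we use. Section \ref{sec:construction} constructs the hard norms. Sections \ref{sec:oracle}, \ref{sec:explicit} and \ref{sec:upper} prove (\ref{eqn:lower}), (\ref{eqn:explicit}) and (\ref{eqn:upper}), and Section \ref{sec:offline} treats offline optimization.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Setup}

The Euclidean norm is $\two{\cdot}$, with a bold subscript, since plain subscripts will index a sequence of norms. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_{\trace}$ is the sum of the singular values. We set $G_t=\sum_{i\le t}g_ig_i^\top$. For $a\in\R^M$, the vector $a_{<j}$ is $a$ with coordinates $j,\dots,M$ set to zero. Learners may be randomized, and $V_T$ is the infimum over learners of the supremum over gradient sequences of $\E[R_T]$. We use Khintchine's inequality $\E|\epsilon_1+\dots+\epsilon_n|\ge\sqrt{n/2}$ for independent uniform signs.

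A \emph{norm oracle} answers two kinds of calls exactly:
\begin{enumerate}
\item Given $x$, it returns $\|x\|$ and $\|x\|_\star$.
\item Given a convex function $\psi:\R^d\to\R$, it returns a minimizer of $\psi$ over the primal or the dual unit ball, as requested. Among minimizers it picks the one of least Euclidean norm.
\end{enumerate}
Thus a membership test, a linear optimization, or a projection in any norm known to the learner costs one call. Our oracle lower bounds allow unlimited computation between calls.

\subsection{Preconditioning}

A norm is \emph{quadratic} if it has the form $\|w\|_P=\sqrt{w^\top Pw}$ with $P$ positive definite. We call $\|\cdot\|$ \emph{$K$-Euclidean} if $\|w\|_P\le\|w\|\le K\|w\|_P$ for some $P$ and all $w$. A norm is $K$-Euclidean exactly when its dual is. Such norms are easy for a learner who knows $P$.

\begin{Theorem}[Adapted from \citet{zinkevich}]\label{thm:ogd}
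For a $K$-Euclidean norm, projected gradient descent in the geometry of $P$, started at $0$ with step size $1/(K\sqrt T)$, has regret at most $K\sqrt T$. In particular, $V_T\le K\sqrt T$.
\end{Theorem}

\subsection{Lockable Obfuscation}

Our results for explicit norms use one cryptographic tool. Here $\lambda$ is a security parameter, and a quantity is \emph{negligible} if it is $\lambda^{-\omega(1)}$.

\begin{Theorem}[Adapted from \citet{goyal,wichs}]\label{thm:lock}
Assume LWE is hard for polynomial-size circuits, with the parameters used in those works. Then there are randomized polynomial-time algorithms $\Obf$ and $\Sim$ with the following properties, for every polynomial-size circuit $C$ with $\lambda$ output bits and every polynomial-length message $m$.
\begin{enumerate}
\item For a \emph{lock} $z\in\{0,1\}^\lambda$, except with negligible probability, the program $\Obf(C,z,m)$ outputs $m$ on all inputs $x$ with $C(x)=z$, and outputs $\bot$ on all other inputs.
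\item If $z$ is uniformly random, no polynomial-size circuit distinguishes $\Obf(C,z,m)$ from the output of $\Sim$ with more than negligible advantage. Here $\Sim$ is given only $\lambda$ and the sizes of $C$ and $m$.
\end{enumerate}
\end{Theorem}
We say that an input \emph{opens} the program if the output is not $\bot$.

\section{Hiding a Preconditioner}\label{sec:construction}

Our adversary will reveal $M$ secret directions $f_1,\dots,f_M$ one at a time. The ball $W$ will be long in a direction $\sum_jb_jf_j$, where the $b_j$ are secret signs. A good preconditioner is built from these secrets. We need the oracle to say nothing about $b_j$ until $f_{j+1}$ is known. The learner must then treat the $M$ directions as unrelated problems, at a cost of about $\sqrt{MT}$.

Each $f_j$ lives in its own block of $D$ coordinates, where an uninformed query has correlation at most $\alpha\approx D^{-1/2}$ with it. We use this fact twice. A unit spike along $f_j$ is invisible behind a ball of radius $\alpha$, and cutting that ball down to thickness $\alpha^2$ along $f_j$ is invisible too. All the cut balls together add only $\alpha^2\sqrt{MT}$ to the minimax regret. So we can afford $D\approx\sqrt M$, which gives $d\approx M^{3/2}$ and a gap of $\sqrt M\approx d^{1/3}$.

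Hiding features of a convex body behind a ball is a classical idea \citep{barany,bhattiprolu}. Chains of directions that must be discovered in order come from lower bounds for parallel optimization \citep{nemirovski,bubeck}. Our task is to obtain such a chain from a norm that remains nearly Euclidean.

\subsection{The Norm}

We start with a quadratic norm on the coefficients. It is a dyadic analogue of the conditional bases of \citet{babenko}.

\begin{Lemma}\label{thm:sequence}
Let $M$ be a power of two, let $0<\gamma\le1$, and set $\mu=\sqrt{\gamma/2}\,M^{-\gamma/2}$. There is an explicit quadratic norm $p$ on $\R^M$ such that for all $a\in\R^M$ and all $j$,
\begin{align*}
p(e_j)=1,\qquad \mu\Big|\sum_{i=1}^Ma_i\Big|\le p(a),\qquad p(a_{<j})+|a_j|\le\frac5\gamma\,p(a).
\end{align*}
\end{Lemma}

Split the coordinates of $\R^d$ into $M$ blocks, and let $x^{(i)}$ be the projection of $x$ onto block $i$. Choose a Euclidean unit vector $f_i$ in each block, signs $b_i\in\{\pm1\}$, and $0<\alpha\le M^{-1/4}$. Define
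\begin{align*}
H_i=\{v\text{ in block }i:\ \two{v}\le\alpha,\ |\ip{v}{f_i}|\le\alpha^2\},\qquad h_i(g)=\max_{v\in H_i}\ip{g}{v},\qquad a_i=b_i\ip{g}{f_i}.
\end{align*}
We specify our norm through its dual:
\begin{align}
\|g\|_\star=\max_{0\le j\le M}N_j(g),\qquad N_0(g)=\sqrt{M\sum_{i=1}^Mh_i(g)^2},\qquad N_j(g)=p(a_{<j})+|a_j|+\sum_{i>j}h_i(g)\quad(j\ge1).\label{eqn:norm}
\end{align}
Each $N_j$ is a seminorm and $N_0$ is a norm, so this is a norm. Cauchy--Schwarz gives $\sum_ih_i\le N_0$, and the triangle inequality gives $p(a_{<j+1})\le p(a_{<j})+|a_j|$. Therefore
\begin{align}
N_j(g)\le N_{j-1}(g)+|a_j|-h_j(g)\qquad(1\le j\le M).\label{eqn:step}
\end{align}

\begin{Lemma}\label{thm:geometry}
The norm (\ref{eqn:norm}) is $(8/\gamma)$-Euclidean. It satisfies $\|f_j\|_\star=1$ for all $j$, and its unit ball $W$ contains $\w=\mu\sum_jb_jf_j$. Moreover, $\sqrt M\alpha^2\two{g}\le\|g\|_\star\le\sqrt M\two{g}$.
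\end{Lemma}
\begin{proof}
We have $N_M(g)\ge p(a)$, so Lemma \ref{thm:sequence} gives
\begin{align*}
\max\big(p(a),N_0(g)\big)\le\|g\|_\star\le\tfrac5\gamma\,p(a)+N_0(g).
\end{align*}
The set $H_i$ lies between the ellipsoid $\{\two{v}^2/\alpha^2+\ip{v}{f_i}^2/\alpha^4\le1\}$ and its dilation by $\sqrt2$. Hence $\tilde N\le N_0\le\sqrt2\tilde N$ for a quadratic norm $\tilde N$. The ratio of $\|g\|_\star$ to the quadratic norm $(p(a)^2+\tilde N(g)^2)^{1/2}$ thus lies between $1/\sqrt2$ and $\sqrt{25/\gamma^2+2}$, and these differ by a factor of at most $8/\gamma$.

Since $h_j(f_j)=\alpha^2$, we have $N_0(f_j)=\sqrt M\alpha^2\le1$. Also $N_i(f_j)=\alpha^2$ for $1\le i<j$, and $N_i(f_j)=1$ for $i\ge j$. Next, $\ip{g}{\w}=\mu\sum_ia_i\le p(a)\le\|g\|_\star$ for every $g$, so $\w\in W$. The last claim follows from $\alpha^2\two{g^{(i)}}\le h_i(g)\le\alpha\two{g^{(i)}}$ and $p(a_{<j})\le\sum_{i<j}\two{g^{(i)}}$.
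\end{proof}

\subsection{Truncated Norms}

A learner with partial knowledge cannot tell our norm from a simpler one. For $0\le j\le M$, define $\|\cdot\|_{j,\star}$ by discarding $N_{j+1},\dots,N_M$ from (\ref{eqn:norm}) and replacing $h_i(g)$ with $\alpha\two{g^{(i)}}$ for all $i>j$. Let $\|\cdot\|_j$ be the corresponding primal norm. \emph{This norm depends only on $f_1,\dots,f_j$ and $b_1,\dots,b_{j-1}$.} Call $x$ \emph{$j$-light} if
\begin{align*}
|\ip{x}{f_i}|\le\alpha\two{x^{(i)}}\qquad\text{for all }i>j.
\end{align*}

\begin{Lemma}\label{thm:local}
If $x$ is $j$-light, then $\|x\|_\star=\|x\|_{j,\star}$ and $\|x\|=\|x\|_j$.
\end{Lemma}
\begin{proof}
For $i>j$ with $x^{(i)}\ne0$, the points $\pm\alpha x^{(i)}/\two{x^{(i)}}$ lie in $H_i$. So $h_i(x)=\alpha\two{x^{(i)}}\ge|\ip{x}{f_i}|$ for all $i>j$. By (\ref{eqn:step}), $N_i(x)\le N_j(x)$ for all $i>j$, which proves the first identity.

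Let $\Pi$ be the orthogonal projection that fixes blocks $1,\dots,j$ and projects each block $i>j$ onto the span of $x^{(i)}$. Every vector in the range of $\Pi$ is $j$-light, so the two dual norms agree there. For any $g$ and $i>j$, the same points of $H_i$ show that $\alpha\two{(\Pi g)^{(i)}}\le h_i(g)\le\alpha\two{g^{(i)}}$. Hence
\begin{align*}
\|\Pi g\|_\star=\|\Pi g\|_{j,\star}\le\min(\|g\|_\star,\|g\|_{j,\star}).
\end{align*}
Since $\ip{g}{x}=\ip{\Pi g}{x}$, the suprema defining $\|x\|$ and $\|x\|_j$ can both be restricted to the range of $\Pi$, where they coincide.
\end{proof}

\section{Lower Bounds with Oracle Access}\label{sec:oracle}

We now choose the directions at random. Then Lemma \ref{thm:local} extends to all oracle calls.

\begin{Lemma}\label{thm:call}
Fix $f_1,\dots,f_j$, all the signs, and an oracle call. Let $f_{j+1},\dots,f_M$ be independent uniform unit vectors in blocks of dimension at least $D$. Then the answers for $\|\cdot\|$ and $\|\cdot\|_j$ differ with probability at most $\delta=4Me^{-\alpha^2D/2}$.
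\end{Lemma}
\begin{proof}
By the standard bound on spherical caps, a fixed vector fails to be $j$-light with probability at most $\delta/2$. This handles evaluations.

Suppose next that $\psi$ is strictly convex, and let $w$ minimize it over the unit ball of $\|\cdot\|_j$. There is $g\in-\partial\psi(w)$ with $\ip{g}{w}=\|g\|_{j,\star}$. Neither $w$ nor $g$ depends on the random directions, so both are $j$-light with probability at least $1-\delta$. In that case $\|w\|\le1$ and $\ip{g}{w}=\|g\|_\star$, so $w$ is the minimizer over $W$. The argument for the dual ball is symmetric.

For general $\psi$, the oracle's answer is the limit as $k\to\infty$ of the minimizers of $\psi+\two{\cdot}^2/k$. For each $k$ the two minimizers agree with probability at least $1-\delta$. By the reverse Fatou lemma they agree for infinitely many $k$ with at least that probability, and then the limits agree.
\end{proof}

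The adversary is as follows. Given $T\ge M$, let $n\ge T/(3M)$ be the largest odd integer not exceeding $T/M$. There are $M$ phases of $n$ rounds, after which all gradients are zero. In phase $j$ the gradients are $g_t=-\epsilon_tf_j$, where the $\epsilon_t$ are independent uniform signs. We let $b_j$ be the majority of the signs in phase $j$. All of this is drawn before the game begins. The comparator of Lemma \ref{thm:geometry} earns
\begin{align}
-\E\sum_{t=1}^T\ip{g_t}{\w}\ \ge\ \mu M\sqrt{n/2}\ \ge\ M^{(1-\gamma)/2}\sqrt{\gamma T/12}.\label{eqn:gain}
\end{align}

\begin{Theorem}\label{thm:oracle}
Let $4\le d\le T\le Q\le e^{d/24}$ and $1/d\le\gamma\le1$. For every learner that makes at most $Q$ calls to a norm oracle, there are an $(8/\gamma)$-Euclidean norm on $\R^d$ and a fixed gradient sequence such that
\begin{align*}
\E[R_T]\ge\frac1{30}\left(\frac d{\ln Q}\right)^{(1-\gamma)/3}\sqrt{\gamma T}.
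\end{align*}
\end{Theorem}
\begin{proof}
Set $x=d/\ln Q\ge24$. Let $M$ be the largest power of two with $M^{3/2}\le x/24$, so that $M\ge x^{2/3}/17$. Take $\alpha=M^{-1/4}$ and blocks of dimension at least $D=\lfloor d/M\rfloor\ge12\sqrt M\ln Q$. Draw the $f_j$ independently and uniformly, and use the adversary above.

Consider an ideal game in which the calls made in phase $j$ are answered using $\|\cdot\|_j$. Calls made before round one belong to phase one, and if the learner exceeds $Q$ calls we make it play $0$. For a round $t$ in phase $j$, everything the learner has seen is determined by $f_1,\dots,f_j$, its own coins, and the signs before round $t$. So $\epsilon_t$ is independent of $(w_t,f_j)$, and the loss $\ip{g_t}{w_t}$, clipped to $[-1,1]$, has mean zero.

Each call in phase $j$ of the ideal game is independent of $f_{j+1},\dots,f_M$. By Lemma \ref{thm:call}, all ideal answers are the true answers except with probability $4MQe^{-\alpha^2D/2}\le4Q^{-4}$. When they are, the real and ideal games coincide. Clipping has no effect in the real game, so the learner's expected total loss there is at least $-8TQ^{-4}\ge-1/8$. Since $\gamma T\ge1$, this cancels at most half of the right side of (\ref{eqn:gain}). Substituting the bound on $M$ proves the claim on average, and therefore for some fixed instance.
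\end{proof}

For these norms $\two{g}\le\|g\|_\star\le\sqrt M\two{g}$, so gradient descent with no preconditioning already has regret at most $\sqrt{MT}$. For small $\gamma$, the theorem says that efficient learners can do little better. Combining it with Theorem \ref{thm:ogd} at $\gamma=1/\ln x$ gives the following.

\begin{Corollary}\label{thm:ratio}
For $d,T,Q$ as above and $x=d/\ln Q$, every learner with $Q$ calls has, on some instance,
\begin{align*}
\E[R_T]\ge\frac{x^{1/3}}{340\ln^{3/2}x}\,V_T.
\end{align*}
In particular, a guarantee of $O(V_T)$ in all norms requires $Q=e^{\Omega(d)}$, already at $T=d$.
\end{Corollary}

The corollary also holds with $\sqrt T\sup_{t}V_t/\sqrt t$ in place of $V_T$, since Theorem \ref{thm:ogd} applies at every horizon. It therefore covers the asymptotic benchmark used by \citet{gatmiry}.

\section{Lower Bounds for Explicit Norms}\label{sec:explicit}

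In this section we remove the oracle. A \emph{description} of a norm is a string from which one fixed deterministic algorithm computes $\|g\|_\star$ to $k$ bits, for every rational $g$, in time polynomial in $k$ and the input length. Our norms are within a polynomial factor of $\two{\cdot}$. So by the ellipsoid method \citep{gls}, a description also gives polynomial-time evaluation of $\|\cdot\|$, linear optimization over $W$, and projection onto $W$, to any precision.

\begin{Theorem}\label{thm:explicit}
Assume LWE as in Theorem \ref{thm:lock}, and fix an integer $L\ge4$. There is a polynomially bounded dimension $d=d(\lambda)\ge\lambda$ with the following property. For any polynomially bounded $T\ge d$, one can sample in polynomial time a string and a gradient sequence such that:
\begin{enumerate}
\item Except with negligible probability, the string describes a $9L$-Euclidean norm on $\R^d$ with $\|g_t\|_\star\le1$ for all $t$. Hence $V_T\le9L\sqrt T$.
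\item Conditioned on this event, every polynomial-time learner that is given the string has $\E[R_T]\ge d^{1/3-1/L}\sqrt T$ for all large $\lambda$.
\end{enumerate}
\end{Theorem}

By Lemma \ref{thm:local}, an evaluator needs a secret only when its input is correlated with that secret or a later one. If $f_i$ is a codeword, list decoding can recover it from such an input. However, the code we use for single vectors needs $D\approx\alpha^{-4}$, and we can afford only $\alpha^{-2}$. We therefore reach $f_i$ through $L$ nested subspaces, since subspaces of large dimension can be encoded with almost no loss.

\begin{Lemma}\label{thm:flag}
Fix $L$, and let $1/\beta$ be an integer. There are $D=O_L(\lambda^2\beta^{-2L-4})$ and a randomized construction of the following objects, which fails with probability $e^{-\Omega(\lambda)}$. Each sequence of keys $z_1,\dots,z_L\in\{0,1\}^\lambda$ defines rational subspaces $\R^D=E_0\supset E_1\supset\dots\supset E_L$. The subspace $E_l$ depends only on $z_1,\dots,z_l$, and $E_L$ is a line. Let $\Pi_l$ be the orthogonal projection onto $E_l$. Given $z_1,\dots,z_{l-1}$ and a rational vector $y$, a deterministic decoder outputs a list containing every $z_l$ for which
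\begin{align*}
\two{\Pi_ly}>\tfrac\beta2\,\two{\Pi_{l-1}y}.
\end{align*}
The construction, the subspaces and the list are computable in time polynomial in $\lambda$, $1/\beta$ and the input length.
\end{Lemma}

The decoder for one level needs the earlier keys, which must remain secret. Lockable obfuscation lets the evaluator run that decoder without reading it.

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Let $1/\beta$ be the least power of two that is at least $\lambda$. Set $\alpha=\beta^L$, $M=\alpha^{-4}$, $\gamma=1/L$ and $d=MD=O_L(\beta^{-6L-6})$.

\emph{The norm.} For each block $i$, draw independent uniform keys $z_{i,1},\dots,z_{i,L}$. Let $\Pi_{i,0},\dots,\Pi_{i,L}$ be the projections of Lemma \ref{thm:flag} in that block, and let $f_i$ be a unit vector spanning its final line. We use (\ref{eqn:norm}) with two changes. The set $H_i$ becomes
\begin{align*}
H_i=\{v\text{ in block }i:\ \two{\Pi_{i,l}v}\le\beta^{L+l}\text{ for }0\le l\le L\},
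\end{align*}
and the term $|a_j|$ in $N_j$ becomes
\begin{align*}
s_j(g)=\max_{0\le l\le L}\beta^{L-l}\two{\Pi_{j,l}g}\ \ge\ |a_j|.
\end{align*}
As in (\ref{eqn:step}), we have $N_j\le N_{j-1}+s_j-h_j$. Since $h_j(f_j)=\alpha^2$, $s_j(f_j)=1$ and $N_M\ge p(a)$, we still have $\|f_j\|_\star=1$ and $\w\in W$. The set $H_j$ contains the ball of radius $\alpha^2$, so $s_j(g)\le\two{g^{(j)}}\le N_0(g)$ and $\two{g}\le\|g\|_\star\le\sqrt M\two{g}$. Consequently
\begin{align*}
\max(p(a),N_0(g))\le\|g\|_\star\le5L\,p(a)+2N_0(g).
\end{align*}
Each $H_i$ is within a factor $\sqrt{L+1}$ of an ellipsoid. The argument of Lemma \ref{thm:geometry} shows that the norm is $K$-Euclidean with $K=\sqrt{50L^2+8(L+1)}\le9L$.

\emph{The description.} Given a nonzero block vector $y$, scale it so that its largest coordinate has magnitude one. Round it to a vector $\tilde y$ with $O(\log d)$ bits per coordinate and $\two{\tilde y-y}\le\alpha/4$. Let the circuit $C_{i,l}$ take $\tilde y$ and an index, and output the entry with that index in the decoder's list for the keys $z_{i,1},\dots,z_{i,l-1}$. Pad the circuits to sizes that do not depend on the keys. Order the pairs $(i,l)$ lexicographically, and let $m_{i,l}$ consist of all keys before $(i,l)$ together with $b_1,\dots,b_{i-1}$. We publish the randomness of Lemma \ref{thm:flag} and all the programs
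\begin{align*}
\Obf(C_{i,l},\,z_{i,l},\,m_{i,l}).
\end{align*}
Except with negligible probability, the lemma's construction succeeds and every program is correct on all inputs.

\emph{Evaluation.} Fix $g$, and let $l_i$ be the smallest index attaining the maximum in $s_i(g)$. We make two observations.

First, the constraints with $l>l_i$ can be dropped from $H_i$ without changing $h_i(g)$. Indeed, take a maximizer $v$ under the constraints $l\le l_i$, and project its component $\Pi_{i,l_i}v$ onto the span of $\Pi_{i,l_i}g$. This preserves $\ip{g}{v}$ and those constraints. For $l>l_i$, the choice of $l_i$ then gives $\two{\Pi_{i,l}v}\le\beta^{l-l_i}\two{\Pi_{i,l_i}v}\le\beta^{L+l}$. In particular, if $l_i=0$ then $h_i(g)=s_i(g)=\alpha\two{g^{(i)}}$.

Second, if $l=l_i\ge1$, then the rounding of $g^{(i)}$, paired with some index, opens program $(i,l)$. To see this, let $y$ be the scaled block. Then $\two{\Pi_{i,l}y}>\beta\two{\Pi_{i,l-1}y}$ and $\two{\Pi_{i,l}y}\ge\alpha$. Hence $\two{\Pi_{i,l}\tilde y}\ge\frac34\two{\Pi_{i,l}y}$ and $\beta\two{\Pi_{i,l-1}\tilde y}\le\frac54\two{\Pi_{i,l}y}$, so $z_{i,l}$ is on the decoder's list.

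The evaluator runs every program on the rounding of the corresponding block, with every index. If none opens, then all $l_i=0$ and $\|g\|_\star=N_0(g)=\sqrt M\alpha\two{g}$. Otherwise, let $(j,l)$ be the last program that opens. Its message gives all earlier keys and $b_1,\dots,b_{j-1}$. The evaluator can now run $C_{j,l}$ itself on the opening input and obtain $z_{j,l}$. By the second observation, $l_j\le l$ and $l_i=0$ for $i>j$. So $\|g\|_\star=\max_{i\le j}N_i(g)$. By the first observation, every term in this maximum is determined by known data. Each is an explicit formula or the value of an explicit convex program, so it can be computed in polynomial time.

\emph{The regret.} Use the adversary of Section \ref{sec:oracle}, scaling each $f_j$ by a factor in $[1/2,1]$ that makes it rational. Fix a round $t$ in phase $j$. Replace the programs of blocks $i>j$ by outputs of $\Sim$, one at a time, from last to first. When program $(i,l)$ is replaced, the uniform key $z_{i,l}$ affects the experiment up to round $t$ only as the lock of that program. By Theorem \ref{thm:lock}, each replacement changes the mean of the clipped loss in round $t$ negligibly. The remaining programs involve only $b_1,\dots,b_{j-1}$. So after all replacements $\epsilon_t$ is independent of $(w_t,f_j)$, and that mean is zero.

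There are polynomially many rounds and programs, so the learner's expected total loss is $o(1)$ in absolute value. Conditioning on success does not change this. The comparator earns at least half of the right side of (\ref{eqn:gain}), up to $o(1)$, and this is
\begin{align*}
\Omega_L\big(\beta^{-2(L-1)}\sqrt T\big)=\Omega_L\big(d^{(L-1)/(3L+3)}\sqrt T\big).
\end{align*}
The exponent is strictly larger than $1/3-1/L$.
\end{proof}

\section{A Matching Full-Matrix Algorithm}\label{sec:upper}

We now show that a factor of $d^{1/3}$ is always achievable. Our algorithm is Follow-the-Perturbed-Leader \citep{kalai}, analyzed through Gaussian smoothing as in \citet{abernethy}. Its noise covariance is the varying matrix $\sigma^2S^2+G_t$, of the kind used by \citet{cutkosky} for full-matrix bounds. We assume $\Lambda^{-1}\two{g}\le\|g\|_\star\le\Lambda\two{g}$ for a known $\Lambda$, and we count oracle calls, arithmetic operations and Gaussian samples.

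The matrix $S$ is an approximate $\ell$-position of the norm \citep{lewis,figiel}. Throughout, $Z$ is a standard Gaussian vector, and $\rho(Y)=\E\|YZ\|_\star$ for a $d\times d$ matrix $Y$.

\begin{Lemma}\label{thm:position}
In time $\mathrm{poly}(d,\log T,\log\Lambda)$ one can compute a positive definite matrix $S$ such that, with probability at least $1-1/(4T)$,
\begin{align*}
\rho(S)\le4d\qquad\text{and}\qquad\|S^{-1}Y\|_{\trace}\le7\rho(Y)\quad\text{for all }Y.
\end{align*}
\end{Lemma}

\begin{Lemma}\label{thm:value}
We have $V_T\ge\sqrt{T/2}$, and $\rho(G_T^{1/2})\le4V_T$ whenever all $\|g_t\|_\star\le1$.
\end{Lemma}

Together, these lemmas say that in the coordinates given by $S$, the quantity $\trace(G_T^{1/2})$ from full-matrix AdaGrad is at most $28V_T$.

\begin{algorithm}
\caption{Full-Matrix Perturbed Leader}\label{alg:ftpl}
\begin{algorithmic}
\STATE{\bfseries Input:} norm oracle, horizon $T$.
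\STATE Compute $S$ as in Lemma \ref{thm:position}. Set $\sigma=d^{-2/3}\sqrt T$ and $A_0=\sigma^2S^2$.
\FOR{$t=1\dots T$}
\STATE Draw $\zeta_t\sim N(0,A_{t-1})$.
\STATE Output $w_t\in\argmin_{w\in W}\ip{\zeta_t+\sum_{i<t}g_i}{w}$ and get $g_t$.
\STATE Set $A_t=A_{t-1}+g_tg_t^\top$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:upper}
For every norm on $\R^d$ and every $T$, Algorithm \ref{alg:ftpl} guarantees $\E[R_T]\le20\,d^{1/3}V_T$.
\end{Theorem}
\begin{proof}
Fix $S$. Let $\theta_t=-\sum_{i\le t}g_i$ and $\Phi_t(\theta)=\E\|\theta+A_t^{1/2}Z\|_\star$. For a round $t$, put $\varphi(s)=\Phi_{t-1}(\theta_{t-1}+sg_t)$ and $r_t=\two{A_{t-1}^{-1/2}g_t}$. The derivative $\varphi'(s)$ is the mean of $\ip{g_t}{\nabla\|y\|_\star}\in[-1,1]$ under $y\sim N(\theta_{t-1}+sg_t,A_{t-1})$. In particular, $\varphi'(0)=\E\ip{g_t}{w_t}$. The Gaussians for $s$ and $0$ are within total variation distance $|s|r_t/2$, so $|\varphi'(s)-\varphi'(0)|\le\min(2,|s|r_t)$. Integrating,
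\begin{align}
\varphi(s)\le\varphi(0)+s\varphi'(0)+\min(2|s|,\,s^2r_t/2).\label{eqn:smooth}
\end{align}
For a standard Gaussian scalar $\xi$ we have $\Phi_t(\theta_t)=\E\varphi(\xi-1)$ and $\E(\xi-1)^2=2$. Therefore
\begin{align*}
\Phi_t(\theta_t)\le\Phi_{t-1}(\theta_{t-1})-\E\ip{g_t}{w_t}+\min(3,r_t).
\end{align*}
Now sum over $t$. Jensen's inequality gives $\Phi_T(\theta_T)\ge\|\theta_T\|_\star$. As in \citet{hazanlog}, we use $\min(9,r_t^2)\le4\ln(1+r_t^2)$ and $\prod_t(1+r_t^2)=\det A_T/\det A_0$. With Cauchy--Schwarz, this yields
\begin{align*}
\E[R_T]\le\sigma\rho(S)+2\sqrt{T\ln\frac{\det A_T}{\det A_0}}\le\sigma\rho(S)+2\sqrt{\frac T\sigma\,\|S^{-1}G_T^{1/2}\|_{\trace}}.
\end{align*}
The last step applies $\ln(1+x^2)\le x$ to the singular values of $S^{-1}G_T^{1/2}/\sigma$. When Lemma \ref{thm:position} succeeds, Lemma \ref{thm:value} bounds the right side by
\begin{align*}
d^{1/3}\Big(4\sqrt T+2\sqrt{28\sqrt T\,V_T}\Big)\le19\,d^{1/3}V_T.
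\end{align*}
Since $R_T\le2T$, failure of the lemma contributes at most $1/2\le V_T$.
\end{proof}

Exact linear optimization is not needed. If $w_t\in W$ is optimal up to an additive $1/T$, then $\E\ip{g_t}{w_t}\le\varphi(1)-\varphi(0)+1/T$. By (\ref{eqn:smooth}), this changes only the constant in the theorem.

\section{Offline Convex Optimization}\label{sec:offline}

The difficulty we have found does not depend on changing losses. Consider minimizing a single convex function $\phi$ over $W$, where $\phi$ is $1$-Lipschitz with respect to $\|\cdot\|$. An \emph{evaluation} at $w\in W$ returns $\phi(w)$ and a subgradient. For a $K$-Euclidean norm, Theorem \ref{thm:ogd} finds an $\varepsilon$-minimizer with $\lceil K^2/\varepsilon^2\rceil$ evaluations. No efficient method has a bound of this form.

\begin{Theorem}\label{thm:offline}
Fix an integer $k\ge1$. Let $0<\varepsilon<1/(16k)$, and let $M$ be the least power of two exceeding $\varepsilon^{-k}$. There are distributions over $8k$-Euclidean norms and $1$-Lipschitz convex functions for which the following hold for all methods that use at most $\varepsilon^{-k}$ evaluations.
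\begin{enumerate}
\item In dimension $M^6$, a method with at most $e^{M/4}$ calls to a norm oracle finds an $\varepsilon$-minimizer with probability at most $1/10$.
\item Assume LWE and let $\varepsilon=1/\lambda$. In dimension $\mathrm{poly}(\lambda)$, a polynomial-time method given a description of the norm finds an $\varepsilon$-minimizer with negligible probability.
\end{enumerate}
\end{Theorem}

The proof places the function of \citet{nemirovski} on our chain of directions. Each evaluation then reveals at most one new link of the chain.

\section{Conclusion}

We have shown that efficient online learning in an arbitrary norm loses a factor of $d^{1/3\pm o(1)}$ relative to the minimax regret. This is unconditional in the oracle model, and it holds for explicit norms under LWE. Although a nearly optimal regularizer always exists, matching its performance can be intractable, even when that regularizer is a fixed quadratic.

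Several questions remain. First, our bounds match up to logarithmic factors for polynomially many calls, but we do not know whether the ratio $(d/\log Q)^{1/3}$ is attainable for every budget $Q$. Second, our explicit norms are designed to be hard. It would be useful to know whether norms given by small linear or semidefinite programs admit a better ratio. Finally, we have not determined the optimal dependence on the dimension for efficient offline methods.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2014)]{abernethy} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
\bibitem[Attias et~al.(2026)]{attias} I.~Attias, S.~Hanneke, and A.~Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
\bibitem[Babenko(1948)]{babenko} K.~I. Babenko. On conjugate functions. \emph{Doklady Akad. Nauk SSSR}, 62, 1948.
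\bibitem[B\'ar\'any and F\"uredi(1987)]{barany} I.~B\'ar\'any and Z.~F\"uredi. Computing the volume is difficult. \emph{Discrete Comput. Geom.}, 2, 1987.
\bibitem[Bhattiprolu et~al.(2021)]{bhattiprolu} V.~Bhattiprolu, E.~Lee, and A.~Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. \emph{STOC}, 2021.
\bibitem[Blum(1994)]{blum} A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.}, 23, 1994.
\bibitem[Bubeck et~al.(2019)]{bubeck} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem[Cand\`es and Plan(2011)]{candes} E.~Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inf. Theory}, 57, 2011.
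\bibitem[Cutkosky(2020)]{cutkosky} A.~Cutkosky. Adaptive online learning with varying norms. arXiv:2002.03963, 2020.
\bibitem[Duchi et~al.(2011)]{duchi} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
\bibitem[Figiel and Tomczak-Jaegermann(1979)]{figiel} T.~Figiel and N.~Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. \emph{Israel J. Math.}, 33, 1979.
\bibitem[Gatmiry et~al.(2024)]{gatmiry} K.~Gatmiry, J.~Schneider, and S.~Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
\bibitem[Goyal et~al.(2017)]{goyal} R.~Goyal, V.~Koppula, and B.~Waters. Lockable obfuscation. \emph{FOCS}, 2017.
\bibitem[Gr\"otschel et~al.(1988)]{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
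\bibitem[Guruswami and Sudan(1999)]{gs} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Trans. Inf. Theory}, 45, 1999.
\bibitem[Hazan et~al.(2007)]{hazanlog} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Hazan and Koren(2016)]{hazankoren} E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem[Kalai and Vempala(2005)]{kalai} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71, 2005.
\bibitem[Lewis(1979)]{lewis} D.~R. Lewis. Ellipsoids defined by Banach ideal norms. \emph{Mathematika}, 26, 1979.
\bibitem[McMahan and Streeter(2010)]{mcmahan} H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. \emph{COLT}, 2010.
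\bibitem[Nemirovski(1994)]{nemirovski} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10, 1994.
\bibitem[Srebro et~al.(2011)]{srebro} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. \emph{NIPS}, 2011.
\bibitem[Wichs and Zirdelis(2017)]{wichs} D.~Wichs and G.~Zirdelis. Obfuscating compute-and-compare programs under LWE. \emph{FOCS}, 2017.
\bibitem[Zinkevich(2003)]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Appendix Organization}

Section \ref{app:sequence} proves Lemma \ref{thm:sequence}, and Section \ref{app:flag} constructs the codes of Lemma \ref{thm:flag}. Section \ref{app:upper} proves the two lemmas behind our algorithm. Section \ref{app:offline} proves Theorem \ref{thm:offline}.

\section{Proof of Lemma \ref{thm:sequence}}\label{app:sequence}

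\begin{proof}
Write $M=2^m$ and $a(I)=\sum_{i\in I}a_i$. Summing over the dyadic intervals $I$ of $\{1,\dots,M\}$, define
\begin{align*}
p(a)^2=\frac1\nu\sum_I|I|^{-\gamma}a(I)^2,\qquad\nu=\sum_{k=0}^m2^{-\gamma k}\le\frac1{1-2^{-\gamma}}\le\frac2\gamma.
\end{align*}
Each index lies in one interval of each length, so $p(e_j)=1$. The term for the longest interval gives the second claim. The singleton terms give $|a_j|\le\sqrt{2/\gamma}\,p(a)$.

Let $a'=a_{<j}$. For each $k$, at most one dyadic interval $I_k$ of length $2^k$ contains both $j-1$ and $j$. For every other interval, $a'(I)$ is either $a(I)$ or $0$. The set $I_k\cap\{1,\dots,j-1\}$ is a disjoint union of dyadic intervals of distinct lengths less than $2^k$. Put $c_l=2^{-\gamma l/2}\max_{|I|=2^l}|a(I)|$, so that $\sum_lc_l^2\le\nu\,p(a)^2$. Then
\begin{align*}
2^{-\gamma k/2}|a'(I_k)|\le\sum_{l<k}2^{-\gamma(k-l)/2}c_l.
\end{align*}
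The right side is a convolution with a kernel of total mass at most $1/(2^{\gamma/2}-1)\le3/\gamma$. Young's inequality gives $p(a')^2\le(1+9/\gamma^2)p(a)^2$. Hence $p(a')+|a_j|\le(\sqrt{10}+\sqrt2)\,p(a)/\gamma\le5p(a)/\gamma$.
\end{proof}

\section{Proof of Lemma \ref{thm:flag}}\label{app:flag}

We use two known results.

\begin{Theorem}[Weighted decoding, adapted from \citet{gs}]\label{thm:gs}
Given weights $\omega:\F_q^2\to\mathbb Z_{\ge0}$, one can list all polynomials $u$ over $\F_q$ of degree at most $\lambda$ with $\sum_{s\in\F_q}\omega(s,u(s))>\sqrt{2\lambda}\,\two{\omega}$, in deterministic time polynomial in $q$, $\lambda$ and the total weight.
\end{Theorem}

\begin{Theorem}[Adapted from \citet{candes}]\label{thm:rip}
There is a universal constant $C$ with the following property. Let $n'\ge Cr(n_1+n_2)$, and let $\Gamma:\R^{n_1\times n_2}\to\R^{n'}$ have independent uniform entries $\pm1/\sqrt{n'}$. With probability $1-e^{-\Omega(n')}$, we have $\frac12\|X\|_F\le\two{\Gamma X}\le2\|X\|_F$ for all $X$ of rank at most $r$.
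\end{Theorem}

First we encode vectors. Let $q$ be a power of four, and let $u_z$ be the polynomial over $\F_q$ whose coefficients are the bits of $z\in\{0,1\}^\lambda$. Let $c(z)\in\R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of $u_z$. This is a rational unit vector.

\begin{Lemma}\label{thm:code}
If $q\ge8\lambda/\theta^2$, then given a rational $y$ one can list in polynomial time all $z$ with $|\ip{y}{c(z)}|>\theta\two{y}$.
\end{Lemma}
\begin{proof}
For $y\ne0$, take $\omega=\lceil q|y|/\two{y}\rceil$ coordinatewise. Then $\two{\omega}\le2q$. Each $z$ in question has $\sum_s\omega(s,u_z(s))>q^{3/2}\theta\ge\sqrt{2\lambda}\cdot2q$, so Theorem \ref{thm:gs} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{thm:flag}]
Let $r=9\cdot16^L/\beta^2$, and let $q$ be the least power of four that is at least $32\lambda r$. Set $n_L=1$, and let $n_{l-1}$ be the least perfect square that is at least $Cr(q^2+n_l)$. Then $D=n_0=O_L(r^Lq^2)$, as claimed. Draw $\Gamma_l:\R^{q^2\times n_l}\to\R^{n_{l-1}}$ as in Theorem \ref{thm:rip}, and suppose its conclusion holds for each $l$. Define the linear maps
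\begin{align*}
U_l(z)v=\Gamma_l\big(c(z)v^\top\big),\qquad B_l=U_1(z_1)\cdots U_l(z_l),\qquad B_0=I,
\end{align*}
and let $E_l$ be the range of $B_l$. The singular values of $U_l(z)$ lie in $[1/2,2]$, so
\begin{align*}
2^{-l}\two{\Pi_ly}\le\two{B_l^\top y}\le2^l\two{\Pi_ly}.
\end{align*}
The decoder computes $y'=B_{l-1}^\top y$ and the $q^2\times n_l$ matrix $Y=\Gamma_l^*y'$, where $\Gamma_l^*$ is the adjoint. Every key $z_l$ that must be listed satisfies
\begin{align}
\two{Y^\top c(z_l)}=\two{B_l^\top y}>4^{-L}\beta\two{y'}=\frac3{\sqrt r}\two{y'}.\label{eqn:heavy}
\end{align}
Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $Y$, with left singular vectors $v_i$. Let $Y_r$ be the corresponding rank-$r$ truncation. We have $\|Y_r\|_F^2=\ip{\Gamma_lY_r}{y'}\le2\|Y_r\|_F\two{y'}$. Thus $\sum_{i\le r}\tau_i^2\le4\two{y'}^2$, and $\tau_i^2\le4\two{y'}^2/r$ for $i>r$. It follows that
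\begin{align*}
\two{Y^\top c(z_l)}^2\le4\two{y'}^2\Big(\max_{i\le r}\ip{v_i}{c(z_l)}^2+\frac1r\Big).
\end{align*}
Comparing with (\ref{eqn:heavy}), some $i\le r$ has $|\ip{v_i}{c(z_l)}|>1/\sqrt r$. The decoder computes rational approximations of the $v_i$ to within $1/(4\sqrt r)$. It applies Lemma \ref{thm:code} to each with $\theta=1/(2\sqrt r)$, and returns the union of the lists.
\end{proof}

\section{Proofs of Lemmas \ref{thm:position} and \ref{thm:value}}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{thm:position}]
The function $\rho$ is a norm on matrices, and $\rho(YO)=\rho(Y)$ for orthogonal $O$. So $J(S)=\rho(S)-\ln|\det S|$ attains its minimum at a positive definite matrix $S^*$. We first show that any $S$ with $J(S)\le J(S^*)+1$ has the required properties.

The inequality $J(S/2)\ge J(S)-1$ gives $\rho(S)\le2d\ln2+2\le4d$. Given $Y\ne0$, choose an orthogonal $O$ that makes $S^{-1}YO$ positive semidefinite. Then
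\begin{align*}
-1\le J\big(S+YO/\rho(Y)\big)-J(S)\le1-\ln\big(1+\|S^{-1}Y\|_{\trace}/\rho(Y)\big),
\end{align*}
so $\|S^{-1}Y\|_{\trace}\le(e^2-1)\rho(Y)\le7\rho(Y)$.

It remains to find such an $S$. The map $z\mapsto\|Yz\|_\star$ has Lipschitz constant
\begin{align*}
\max_{w\in W}\two{Y^\top w}=\sqrt{\pi/2}\,\max_{w\in W}\E|\ip{YZ}{w}|\le\sqrt{\pi/2}\,\rho(Y).
\end{align*}
Let $\hat\rho$ be the empirical version of $\rho$ from $n$ samples, and let $\eta=1/(15d)$. For fixed $Y$, Gaussian concentration gives $|\hat\rho(Y)-\rho(Y)|\le\eta\rho(Y)$ except with probability $2e^{-n\eta^2/\pi}$. Take a union bound over an $\eta$-net of the unit sphere of $\rho$, of size at most $(3/\eta)^{d^2}$. For $n=\mathrm{poly}(d,\log T)$, we get $(1-3\eta)\rho\le\hat\rho\le(1+3\eta)\rho$ everywhere, with the required probability.

Set $\kappa=(1+3\eta)/(1-3\eta)\le1+1/(2d)$ and $\hat J(S)=\hat\rho(S)/(1-3\eta)-\ln\det S$. Then $J\le\hat J$, and
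\begin{align*}
\hat J(S^*/\kappa)\le J(S^*)+d\ln\kappa\le J(S^*)+\tfrac12.
\end{align*}
The first part of the proof gives $\rho(S^*)\le4d$ and $\|(S^*)^{-1}\|_{\trace}\le7\rho(I)\le7\Lambda\sqrt d$. So the eigenvalues of $S^*/\kappa$ lie in $[1/(12d\Lambda),12d\Lambda]$. On the set of symmetric matrices with eigenvalues in this interval, $\hat J$ is convex. The ellipsoid method \citep{gls} minimizes it there to within $1/2$ in the stated time.
\end{proof}

\begin{proof}[Proof of Lemma \ref{thm:value}]
Let $\mathcal R_k$ be the supremum of $\E\|\sum_{i\le k}\epsilon_ig_i\|_\star$ over fixed $g_i$ in the dual unit ball. Every learner has expected loss zero against the gradients $\epsilon_tg_t$, so $V_T\ge\mathcal R_T\ge\sqrt{T/2}$.

For $1\le k\le T$, repeat each of $k$ given vectors $\lfloor T/k\rfloor\ge T/(2k)$ times, and pad with zeros. Applying Jensen's and Khintchine's inequalities to the magnitudes of the $k$ sums of signs gives $\mathcal R_k\le2\sqrt{k/T}\,\mathcal R_T$.

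The vector $G_T^{1/2}Z$ is distributed as $\sum_t\xi_tg_t$ with independent standard Gaussians $\xi_t$. Write $\xi_t=\epsilon_t\int_0^\infty\mathbf 1[|\xi_t|>u]\,du$, and let $k(u)$ count the indices with $|\xi_t|>u$. Since $\E k(u)\le Te^{-u^2/2}$,
\begin{align*}
\rho(G_T^{1/2})\le\int_0^\infty\E\,\mathcal R_{k(u)}\,du\le2\mathcal R_T\int_0^\infty e^{-u^2/4}\,du\le4V_T.
\end{align*}
\end{proof}

\section{Proof of Theorem \ref{thm:offline}}\label{app:offline}

\begin{proof}
Use the norm (\ref{eqn:norm}) with $\gamma=1/k$, $\alpha=M^{-2}$ and all $b_i=1$. Note that $32\le M\le2\varepsilon^{-k}$, so $\mu\ge\frac12\sqrt{\varepsilon/k}>2\varepsilon$. With $\eta=\sqrt M\alpha^2$, define
\begin{align*}
\phi_t(w)=\max_{1\le j\le t}\big(-\ip{f_j}{w}-3j\eta\big),\qquad\phi=\phi_M.
\end{align*}
An evaluation returns the gradient of the first maximizing piece. By Lemma \ref{thm:geometry}, $\phi$ is $1$-Lipschitz and $\phi(\w)\le-\mu<-2\varepsilon$.

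Suppose $w\in W$ is $(t-1)$-light. Lemma \ref{thm:local} gives $\|w\|_{t-1}\le1$. So for $i\ge t$,
\begin{align*}
\two{w^{(i)}}^2=\ip{w^{(i)}}{w}\le\|w^{(i)}\|_{t-1,\star}=\sqrt M\alpha\two{w^{(i)}},
\end{align*}
and hence $|\ip{f_i}{w}|\le\eta$. Piece $t$ then strictly exceeds all later pieces, so $\phi$ and $\phi_t$ give the same answer at $w$. In addition, $\phi(w)\ge-4M\eta>-\varepsilon$, so $w$ is not an $\varepsilon$-minimizer.

We may assume that the method evaluates at $w_1,\dots,w_{M-1}$ and outputs $w_M$. It suffices to show that each $w_t$ is $(t-1)$-light. Consider an ideal game in which evaluation $t$ is answered using $\phi_t$.

For the first claim, draw the $f_i$ uniformly in blocks of dimension $M^5$. In the ideal game, answer the oracle calls made after $t-1$ evaluations using $\|\cdot\|_{t-1}$. Those calls and $w_t$ are then independent of $f_t,\dots,f_M$. By Lemma \ref{thm:call} and the bound on spherical caps, all oracle answers are correct and each $w_t$ is $(t-1)$-light, except with probability $4Me^{-M/4}+2M^2e^{-M/2}\le1/10$. On this event the real and ideal games coincide.

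For the second claim, let $f_i=c(z_i)$ for uniform keys $z_i$, using Lemma \ref{thm:code} with $\theta=\alpha/2$. Publish one program per block as in Section \ref{sec:explicit}, with the decoder of that lemma. The message of program $i$ consists of $z_1,\dots,z_{i-1}$ and a fresh uniform $\lambda$-bit tag. By the rounding argument of that section, any $x$ with $|\ip{x}{f_i}|>\alpha\two{x^{(i)}}$ opens program $i$. So the evaluator can find $j$ such that $x$ is $j$-light, together with $z_1,\dots,z_j$, and then apply Lemma \ref{thm:local}. Thus the programs describe the norm, except with negligible probability.

If $w_t$ is not $(t-1)$-light in the ideal game, then it yields the tag of some program $i\ge t$ in polynomial time. The earlier answers depend only on $z_1,\dots,z_{t-1}$. We may therefore replace programs $M,M-1,\dots,t$ by outputs of $\Sim$, in that order, changing the probability of obtaining such a tag negligibly. Afterwards those tags are independent of the method's input, so this probability is negligible. Hence, except with negligible probability, each $w_t$ is $(t-1)$-light and the two games coincide.
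\end{proof}

\end{document}
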